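# On the Stability of Convolutions without a Common Popular Difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be finite or infinite subsets of a torsion-free Abelian group, and let $r_A(d)$ count the representations of $d$ as a difference of two elements of $A$. Assume that $\kappa=\sup_{d\ne0}r_A(d)r_B(d)$ is finite. We prove the reverse Young inequality
$$\|x*y\|_2\ge e^{-C\sqrt\kappa\,\log^4(2+\kappa)}\,\|x\|_2\|y\|_2,\qquad x\in\ell^2(A),\ y\in\ell^2(B),$$
with an absolute constant $C$. Neither factor has to be sparse or lacunary. Strong cancellation in a convolution therefore forces the two supports to share a difference for which the product of the multiplicities is large. The exponent is optimal up to the logarithmic factor.

## I. Introduction

On a torsion-free Abelian group, two non-zero finitely supported sequences never convolve to zero. Walk, Jung and Pfander [11, 12] made this uniform: if $x$ and $y$ are $s$-sparse, then $\|x*y\|_2\ge\alpha(s)\|x\|_2\|y\|_2$, with $\alpha(s)\ge\exp(-O(s^3\log s))$. The supports enter only through their size, and any such bound must decay exponentially.

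Size alone, however, causes no cancellation. If the supports $A$ and $B$ have no non-zero difference in common, all sums $a+b$ are distinct and $\|x*y\|_2=\|x\|_2\|y\|_2$. This suggests measuring the interaction of the supports by
$$\kappa(A,B)=\sup_{d\ne0}\,r_A(d)\,r_B(d),\qquad r_A(d)=|A\cap(A+d)|,\tag{1}$$
where $0\cdot\infty=0$. Our main result is that, whenever $\kappa=\kappa(A,B)$ is finite,
$$e^{-C\sqrt\kappa\,\log^4(2+\kappa)}\|x\|_2\|y\|_2\le\|x*y\|_2\le(1+\sqrt\kappa)^{1/2}\|x\|_2\|y\|_2\tag{2}$$
for all $x\in\ell^2(A)$ and $y\in\ell^2(B)$. The upper bound is elementary. The lower bound needs the group to be torsion-free, since $(\delta_0-\delta_d)*\sum_{j<N}\delta_{jd}=0$ when $d$ has order $N$.

The classical reverse Young inequality concerns non-negative functions [2]. For complex sequences, two earlier results come closest to (2).

The first concerns sparse sequences. The estimates for the Mahler measure by Dobrowolski and Smyth [5] and by Akhtari and Vaaler [1] give $\alpha(s)\ge4^{1-s}$. We do not improve on this when only $s$ is known, because $\kappa$ can then be of order $s^2$.

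The second concerns lacunary sequences. Sharpening a theorem of Zygmund [13], Nazarov [10] proved that if $r_A(d)\le R$ for all $d\neq0$, then every function $f$ with spectrum in $A\subset\mathbb Z$ satisfies
$$\|f\|_{L^2}\le\exp\big(C_{R,\varepsilon}|E|^{-2-\varepsilon}\big)\|f\|_{L^2(E)}$$
on every set $E$ of positive measure. This gives a bound independent of the support sizes when $r_A$ and $r_B$ are *both* bounded away from $d=0$.

Both arguments treat the two factors separately. Under our hypothesis this is impossible. For example, in $\mathbb Z^3$ the sets
$$A=\{(j,0,0),(0,j,1):j\in\mathbb Z\},\qquad B=\{(j,j,0),(j,-j,1):j\in\mathbb Z\}$$
have infinitely many common differences and $\kappa=1$. Yet each is the spectrum of non-zero functions that vanish outside a set of arbitrarily small measure. To our knowledge, no positive lower bound depending only on $\kappa$ was known.

The proof is organized as follows. Section III shows that a sequence cannot nearly annihilate a subspace of dimension $4\kappa$, and proves a Bernstein inequality for one factor of a product. Theorem 1 turns one strongly cancelling pair into a nearly annihilated subspace. Theorem 2 enlarges such a subspace at a cost that decreases with its dimension. Iteration gives (2) in Theorem 3, and Theorem 4 shows that $\sqrt\kappa$ is needed.

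Several ideas are borrowed. Lemma 1 is a bilinear form of Zygmund's Hilbert–Schmidt computation. Playing the number of small eigenvalues against translates, and removing frequencies by differentiation, both come from [10]. Lemma 2 uses a decay argument of Combes–Thomas type [3]. Lemma 3 is a weighted Logvinenko–Sereda estimate in the manner of [9].

## II. Notation

The letters $C,c$ denote positive absolute constants that may change from line to line. Numbered constants are fixed. In Sections II–V the sets $A,B\subset\mathbb Z$ are finite, $\kappa\ge1$ is an integer with $\kappa(A,B)\le\kappa$, and
$$n=\max(8\kappa,n_0).$$
Here $n_0$ is a large absolute integer, chosen after all other constants.

Integrals in $\theta$ are normalized integrals over $\mathbb R/2\pi\mathbb Z$, and $\|\cdot\|$ is the corresponding $L^2$ norm. We write $V_A$ for the span of the functions $e^{ia\theta}$, $a\in A$, and $f_u=f(\cdot+u)$. By Parseval's theorem, (2) is a statement about $\|fg\|$ for $f\in V_A$ and $g\in V_B$.

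For a weight $w\ge0$ let $\|g\|_w^2=\int w|g|^2$. On $V_A$ or $V_B$ we define the operator $K_w$ by
$$\langle K_wg,g\rangle=\|g\|_w^2-\|g\|^2\int w .$$
Its matrix has zero diagonal and off-diagonal entries $\hat w(b-b')$.

A positive operator $X=\sum_i f_if_i^*$ on $V_A$ defines the weight
$$w_X(\theta)=\sum_i|f_i(\theta)|^2=\langle Xe_\theta,e_\theta\rangle,$$
where $e_\theta\in V_A$ represents evaluation at $\theta$. We write $X_u$ for the conjugate of an operator $X$ by translation, so that $w_{X_u}=w_X(\cdot+u)$. The same notation is used on $V_B$.

Given a centre $\xi\in\mathbb R$ and a radius $D>0$, the operator $\partial$ multiplies the coefficient of $e^{i\lambda\theta}$ by $(\lambda-\xi)/D$.

**Definition 1.** A *$(k,\epsilon)$-cancellation* consists of an orthogonal projection $F$ of rank $k\geq1$ on $V_A$ and a unit vector $g\in V_B$ with $\frac1k\int w_F|g|^2\le\epsilon^2$.

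We use three known results. An *exponential sum of order $m$* is a combination of at most $m$ functions $e^{i\lambda u}$ with $\lambda$ real. Write $\|q\|_I$ for the root mean square of $q$ on an interval $I$. Every exponential sum $q$ of order $m$ satisfies the Turán–Nazarov inequality [10]
$$\sup_I|q|\le\big(C|I|/|E|\big)^{m-1}\sup_E|q|\qquad(E\subset I\text{ measurable},\ |E|>0)\tag{3}$$
and the Nikolskii inequality [6, Theorem 2.3]
$$\sup_I|q|\le2m\|q\|_I.\tag{4}$$
The third result is the *column selection theorem* [4]. Among finitely many vectors in a Hilbert space one can select at most $j$ with the following property: the sum of the squared distances of all the vectors from their span is at most $j+1$ times the minimum of this sum over all subspaces of dimension at most $j$.

## III. Toeplitz Forms and a Bernstein Inequality

**Lemma 1.** *If $X$ is a positive operator on $V_A$, then on $V_B$*
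$$\|K_{w_X}\|_{HS}\le\sqrt\kappa\,\|X\|_{HS}.\tag{5}$$
*The same holds with $A$ and $B$ exchanged. Consequently:*

*(a) For $f\in V_A$ and $g\in V_B$,*
$$\|fg\|^2\le(1+\sqrt\kappa)\|f\|^2\|g\|^2\le n\|f\|^2\|g\|^2.\tag{6}$$

*(b) For every unit $g\in V_B$ there is a subspace $U\subset V_A$ of dimension at most $4\kappa$ such that $\operatorname{dist}(f,U)^2\le2\|fg\|^2$ for all $f\in V_A$.*

*(c) Every $(k,\epsilon)$-cancellation with $\epsilon\le1/2$ has $k<4\kappa$.*

*Proof.* We have $\hat w_X(d)=\sum_{a-a'=d}X_{aa'}$. By the Cauchy–Schwarz inequality,
$$\|K_{w_X}\|_{HS}^2=\sum_{d\ne0}r_B(d)|\hat w_X(d)|^2\le\sum_{d\ne0}r_B(d)r_A(d)\sum_{a-a'=d}|X_{aa'}|^2\le\kappa\|X\|_{HS}^2 .$$
For (a) take $X=ff^*$. For (b) let $U$ be spanned by the eigenvectors of $K_{|g|^2}$ on $V_A$ with eigenvalue below $-1/2$. For (c) take $X=F/k$, which gives $\epsilon^2\ge1-\sqrt{\kappa/k}$. ∎

The next lemma says that differentiating one factor preserves cancellation up to a power of $n$.

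**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that the following holds with $P=n^{C_0}$. Let $f\in V_A$ and $p\in V_B$ have norm at most one, and let $p$ have spectrum in $[\xi-D,\xi+D]$. Then*
$$\|f\,\partial^jp\|\le P^j\big(\|fp\|+e^{-n}\big),\qquad j\ge0 .$$

*Proof.* By homogeneity and iteration it suffices to treat $j=1$ and unit vectors, with a factor $n^C$.

Let $K=K_{|p|^2}$ act on $V_A$. The operator $1+K$ is positive with norm at most $n$, so $\|f+Kf\|\le n\|fp\|$. Divide the frequency axis into half-open blocks of length $2D$. Then $K$ connects only equal or adjacent blocks.

Call a block *heavy* if its rows in $K$ have Hilbert–Schmidt norm above $1/10$. By (5) there are at most $100\kappa$ heavy blocks. Let $\Pi_j$ project onto the blocks whose index differs by at least $j$ from that of every heavy block. Then $\Pi_{j+1}K=\Pi_{j+1}K\Pi_j$, and this operator has norm at most $\sqrt3/10$. Therefore
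$$\|\Pi_{j+1}f\|\le n\|fp\|+\tfrac15\|\Pi_jf\|,\qquad\text{and so}\qquad\|\Pi_nf\|\le2n\|fp\|+5^{-n}.$$

By (6) we may now replace $f$ by $f-\Pi_nf$, which occupies at most $25n^2$ blocks. Split it into parts $f^{(i)}$ according to the maximal runs of consecutive blocks. The products $f^{(i)}p$ have disjoint spectra, and so do the products $f^{(i)}\partial p$. It is thus enough to show
$$\|f^{(i)}\partial p\|\le n^C\big(\|f^{(i)}p\|+e^{-n}\|f^{(i)}\|\big).$$

Let $\xi_i$ be the midpoint of the run and $\Omega=25n^2D$. For $|t|\le1$ consider
$$e^{-i\xi_it/\Omega}f^{(i)}(\theta+t/\Omega)\qquad\text{and}\qquad e^{-i\xi t/\Omega}p(\theta+t/\Omega).$$
Their frequencies in $t$ lie in $[-1,1]$. Let $a$ and $b$ be their Taylor polynomials of degree $n$ in $t$. For fixed $t$, the remainders and their $t$-derivatives arise from $f^{(i)}$ and $p$ by multipliers bounded by $1/n!$. By (6), the root mean squares of $ab$ and $ab'$ in $(\theta,t)$ therefore differ from $\|f^{(i)}p\|$ and $(D/\Omega)\|f^{(i)}\partial p\|$ by at most $e^{-n}\|f^{(i)}\|$.

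For fixed $\theta$ we have $|b'|\le n^5|b|$ at distance at least $n^{-4}$ from the zeros of $b$. The remaining part of $[-1,1]$ has measure at most $2n^{-3}$. By (4), which holds for algebraic polynomials as a limiting case, this part carries at most half of $\int|ab'|^2dt$. Hence $\int|ab'|^2dt\le2n^{10}\int|ab|^2dt$, as required. ∎

## IV. From One Cancellation to a Subspace

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Let $1\le m<n$ and $0<\zeta\le n^{-C_1m}$. If unit vectors $f\in V_A$ and $g\in V_B$ satisfy $\|fg\|\le\zeta^{28}$, then there is an $(m,\zeta^6)$-cancellation, possibly after exchanging $A$ and $B$.*

*Remark.* The subspace comes from small translates of one factor. If the translates of both factors lie close to spaces of dimension $m$, then both factors are locally exponential sums of order $m$. We rule this out, using that the two approximation errors matter only through their product.

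*Proof.* Put
$$\Gamma(\rho)^2=\frac1{\rho^2}\int_0^\rho\!\!\int_0^\rho\|f_ug_v\|^2\,du\,dv .$$
The function $\Gamma$ is continuous, $\Gamma(0+)=\|fg\|$ and $\Gamma(2\pi)=1$. Choose $\tau$ with $\Gamma(\tau)=\zeta^{21}$.

Let $X^\rho=\frac1\rho\int_0^\rho f_uf_u^*\,du$, and let $\sigma_j(f,\rho)^2$ be the sum of its eigenvalues after the $j$ largest. Some translate $g_v$ satisfies $\int w_{X^\rho}|g_v|^2\le\Gamma(\rho)^2$. Lemma 1(b) then gives
$$\sigma_{4\kappa}(f,\rho)^2\le2\Gamma(\rho)^2,\tag{7}$$
and likewise for $g$.

Suppose that $\sigma_m(f,\tau)>\zeta^{14}$. By (7), the $m$-th eigenvalue of $X^\tau$ is at least $(\zeta^{28}-2\zeta^{42})/4\kappa\ge\zeta^{28}/n$. The projection $F$ onto the $m$ leading eigenvectors then has $\int w_F|g_v|^2\le n\zeta^{14}\le\zeta^{12}$, and we are done. So we assume
$$\sigma_m(f,\tau)\le\zeta^{14},\qquad\sigma_m(g,\tau)\le\zeta^{14},$$
and derive a contradiction.

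*Step 1: local approximation.* Apply column selection to the vectors $\hat f(\lambda)e^{i\lambda u}$ on $[0,\rho]$. We obtain a space $\mathcal E$, spanned by at most $j$ exponentials, such that
$$\int\min_{q\in\mathcal E}\|f(\theta+\cdot)-q\|_J^2\,d\theta\le(j+1)\,\sigma_j(f,\rho)^2\tag{8}$$
for every interval $J$ of length $\rho$. For fixed $u$, the error of the best approximation belongs to $V_A$ as a function of $\theta$.

Use this on $I=[0,\tau]$ with $j=m$ for both factors, and write
$$f(\theta+u)=p+h,\qquad g(\theta+u)=q+\tilde h,$$
where $p\in\mathcal E_f$ and $q\in\mathcal E_g$ are the best approximations. The mean of $\|h(u)\|^2$ over $u\in I$ is at most $n\zeta^{28}$.

We need a bound for every $u$. For $|t|\le\tau/2$ the function $u\mapsto h(u)-h(u-t)_t$ is a $V_A$-valued exponential sum of order $m$, because $f_u$ cancels. By (4), applied to each coordinate, its norm is at most $Cn^{3/2}\zeta^{14}$ on $I\cap(I+t)$. Given $u\in I$, we can choose such a $t$ with $u-t\in I$ and $\|h(u-t)\|^2\le2n\zeta^{28}$. Hence $\|h(u)\|\le n^2\zeta^{14}$ on all of $I$, and the same holds for $\tilde h$.

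For a dyadic scale $\rho=2^{-l}\tau$ and functions $\phi,\psi$ on $I$, let $\Phi_\rho(\phi,\psi)^2$ be the mean of $\|\phi\|_J^2\|\psi\|_J^2$ over the dyadic intervals $J\subset I$ of length $\rho$. Put $\Phi_0(\phi,\psi)=\|\phi\psi\|_I$. Each $\Phi_\rho$ is a seminorm in either argument.

We regard $f$ and $g$ as functions of $u\in I$ depending on $\theta$. Then $\|\Phi_\rho(f,g)\|=\Gamma(\rho)$ and $\|\Phi_0(f,g)\|=\|fg\|$. Moreover, (6) gives
$$\|\Phi_\rho(h,\tilde h)\|\le n^5\zeta^{28}\qquad\text{for dyadic }\rho\text{ and for }\rho=0.\tag{9}$$

*Step 2: a short chain of scales.* On $\mathcal E_f$ and $\mathcal E_g$ define the norms
$$|\phi|_\rho=\max\Big(\max_{|u|\le\rho}|\phi(u)|,\ \zeta^2\max_{|u|\le\tau}|\phi(u)|\Big).$$
By (3), $|\phi|_{2\rho}\le C^m|\phi|_\rho$. Choose a dyadic $\rho_0<\tau$ with $\Gamma(\rho_0)\le\zeta^{27}$. Let $\rho_{i+1}\le\tau$ be the largest dyadic scale with $|\cdot|_{\rho_{i+1}}\le\zeta^{-1}|\cdot|_{\rho_i}$ on both spaces.

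If $\rho_{i+1}<\tau$, then on one of the spaces the norm of some vector has grown by a factor $t\ge C^{-m}\zeta^{-1}$. The volume of the unit ball has then dropped by a factor of at least $t/2m\ge\zeta^{-1/2}$. To see this, note that the larger ball contains a double cone over a central section of the smaller one, taken parallel to the supporting hyperplane in the direction of that vector. On each space the total drop is at most $\zeta^{-4m}$. So the chain reaches $\tau$ in at most $17m$ steps.

Both spaces are translation invariant. Using (3) again, for $J\subset J'\subset I$ with $|J|=\rho_i$ and $|J'|=\rho_{i+1}$ we get
$$\|\phi\|_{J'}\le C^m\big(\zeta^{-1}\|\phi\|_J+\zeta\|\phi\|_I\big),\qquad\phi\in\mathcal E_f\cup\mathcal E_g.\tag{10}$$

*Step 3: a recursion for $\Gamma$.* We claim that
$$\Gamma(\rho_{i+1})\le2n^3\,\Gamma(\rho_i)+n^{Cm}\zeta^{22}.\tag{11}$$
Put $a=\|f\|_I$ and $b=\|g\|_I$, so that $\|ab\|=\zeta^{21}$. By (4), $|p|\le2na$ and $|q|\le2nb$ on $I$. We divide the points $\theta$ into three cases.

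*Case 1: $\|\tilde h\|_I\le\zeta^3b$.* For every dyadic $\rho$ and for $\rho=0$,
$$|\Phi_\rho(f,g)-\Phi_\rho(f,q)|\le\Phi_\rho(p,\tilde h)+\Phi_\rho(h,\tilde h)\le2n\zeta^3ab+\Phi_\rho(h,\tilde h).\tag{12}$$
The quantity $\Phi_{\rho_{i+1}}(f,q)^2$ is the mean of $\|f\|_J^2\|q\|_{J'}^2$ over dyadic pairs $J\subset J'$ as in (10). If $\|q\|_J\le\zeta^2b$, then (10) gives $\|q\|_{J'}\le C^m\zeta b$.

If $\|q\|_J>\zeta^2b$, then (3) shows that $|q|\ge n^{-Cm}\zeta^2b$ outside a subset of $J$ of relative measure at most $n^{-3}$. Approximate $f$ on $J$ as in (8) with $j=4\kappa$, and call the error $\ell_J$. By (4) the approximant is bounded by $n\|f\|_J$. The exceptional subset therefore contributes at most $n^{-1/2}\|f\|_J+\ell_J$ to $\|f\|_J$, and
$$\|f\|_J\le2\ell_J+n^{Cm}\zeta^{-2}b^{-1}\|fq\|_J .$$

Let $\ell^2$ be the mean of $\ell_J^2$ over all dyadic $J$ of length $\rho_i$. Since $\|q\|_{J'}\le2nb$, the two alternatives together give
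$$\Phi_{\rho_{i+1}}(f,q)\le C^m\zeta ab+4nb\ell+n^{Cm}\zeta^{-2}\Phi_0(f,q).$$
From (6), (7) and (8) we have $\|b\ell\|^2\le2n^2\Gamma(\rho_i)^2$. Now replace $q$ by $g$ on both sides using (12), and apply (9). The $L^2$ norm of $\Phi_{\rho_{i+1}}(f,g)$ over the points of Case 1 is then at most $n^3\Gamma(\rho_i)+n^{Cm}\zeta^{22}$.

*Case 2: $\|h\|_I\le\zeta^3a$.* This is symmetric to Case 1.

*Case 3: neither condition holds.* Then $ab\le\zeta^{-6}\Phi_\tau(h,\tilde h)$, and
$$\Phi_\rho(f,g)\le\Phi_\rho(p,g)+\Phi_\rho(h,q)+\Phi_\rho(h,\tilde h)\le4nab+\Phi_\rho(h,\tilde h).$$
By (9) this case contributes at most $n^7\zeta^{22}$.

This proves (11). Iterating it at most $17m$ times gives $\zeta^{21}=\Gamma(\tau)\le n^{Cm}\zeta^{22}$, which is false if $C_1$ is large. ∎

## V. Compression of the Spectrum

We first fix a cutoff function. Let
$$W(t)=\exp\big(-|t|/\log^2(e^4+|t|)\big).$$
Choose an even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$, whose convolution kernel $\check\chi$ satisfies $|\check\chi|+|\check\chi'|\le CW^{24}$; see Appendix A. For a function $\varphi$ on $\mathbb R$ put
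$$M(\varphi)=\sup|\varphi|W,\qquad[\varphi]_S=\Big(\int_S|\varphi|^2W\,dt\Big)^{1/2}.$$
Let $\gamma=c_0\log^{-2}n$ with $c_0$ small. We call a set $S\subset[-n^2,n^2]$ *thick* if $|[-\rho,\rho]\setminus S|\le\gamma\rho$ for $1\le\rho\le n^2$. The following lemma is proved in Appendix B.

**Lemma 3.** *Let $\varphi$ be an exponential sum of any order with frequencies in $[-1,1]$.*

*(a) Differentiation and the multiplier $\chi(8\,\cdot)$ each increase $M(\varphi)$ by at most a factor $C$.*

*(b) If $S$ is thick, then $\int_{\mathbb R\setminus S}W\le C\gamma$ and $M(\varphi)\le C[\varphi]_S+Ce^{-n}[\varphi]_{\mathbb R}$.*

**Theorem 2.** *There are absolute constants $c_1,C_2$ with the following property. Put*
$$\eta=c_1\log^{-3}n,\qquad L(k)=C_2(1+\kappa/k)\log^4n .$$
*If there is a $(k,\epsilon)$-cancellation with $e^{-n}\le\epsilon\le e^{-L(k)}$, then there is a $(k',e^{L(k)}\epsilon)$-cancellation with $k'\ge(1+\eta/4)k$.*

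*Remark.* We shorten the spectrum of $g$ step by step. Every loss of a power of $n$ leaves behind a new function that is small with respect to $w_F$, and (5) limits the number of such functions. Once its spectrum is short enough, the new $g$ also nearly annihilates a translate of $F$.

*Proof.* Let $(F,g)$ be the given cancellation, and put
$$w=w_F/k,\qquad N=1+\kappa/k,\qquad T=\lceil16N/\eta\rceil,\qquad Q=P^3 .$$
Since $T\log n\le CN\log^4n$, we may take $C_2$ so large that every factor $n^{CT}$ below is smaller than $e^{L(k)}$. By (6), $\|h\|_w\le\sqrt n\|h\|$ for $h\in V_B$.

*Step 1: the scale on which $F$ moves.* Let $\tau$ be the least $u>0$ with $\|F-F_u\|_{HS}^2=\eta k$. If there is none, put $\tau=\pi$. Define
$$\bar F=\frac1\tau\int_0^\tau F_v\,dv,\qquad Z=(F-\bar F)^2+\frac1\tau\int_{-\tau}^{\tau}\big((F-F_\tau)^2\big)_v\,dv,\qquad z=w_Z/k .$$
Then $0\le Z\le3$ and $\operatorname{tr}Z\le3\eta k$. By (5),
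$$\int w=1,\qquad\|K_w\|_{HS}^2\le N,\qquad\int z\le3\eta,\qquad\|K_z\|_{HS}^2\le9\eta N.\tag{13}$$

For $|u|\le\tau$ we have
$$F-F_u=(F-\bar F)+\frac1\tau\int_0^u(F-F_\tau)_v\,dv-(F-\bar F)_u .$$
Applying this to $e_\theta$ gives $\big|\sqrt{w(\theta)}-\sqrt{w(\theta+u)}\big|^2\le3z(\theta)+3z(\theta+u)$. In particular, for $|u|\le\tau$,
$$w(\theta+u)<\tfrac14w(\theta)\quad\Longrightarrow\quad w(\theta)\le12z(\theta)+12z(\theta+u).\tag{14}$$

*Step 2: the compression.* Put $D_*=n^2/\tau$. We start from $g_1=g$, $\epsilon_1=\epsilon$, $J_0=\mathbb R$ and $T_1=0$. At the beginning of stage $r$ we have $g_r\in V_B$, an interval $J_{r-1}$ and a counter $T_r<T$. Let $\nu_r$ be the measure with mass $|\hat g_r(\lambda)|^2$ at each $\lambda\in J_{r-1}$. We maintain
$$\|g_r\|\le1,\qquad\|g_r\|_w\le\epsilon_r,\qquad\epsilon\le\epsilon_r\le Q^{3T_r}\epsilon,\qquad\nu_r(\mathbb R)^{1/2}\ge300^{-T_r}.\tag{15}$$
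In particular $Q\epsilon_r\le\frac12300^{-T}$.

To choose a centre, take a shortest closed interval carrying at least half of $\nu_r$. Cut it into $200$ equal parts, and let $\xi_r$ be an atom of $\nu_r$ in the heaviest part. Whenever $[\xi_r-D,\xi_r+D]$ carries half of $\nu_r$, the concentric interval of radius $D/100$ then carries at least $1/400$ of it.

To choose a radius, consider $\|g_r-\chi(\partial)g_r\|$ as a function of $D$, with centre $\xi_r$. It is continuous and vanishes for large $D$. If its value at $D_*$ is below $Q\epsilon_r$, set $D_r=D_*$ and call the stage *final*. Otherwise choose $D_r\ge D_*$ at which it equals $Q\epsilon_r$.

From now on $\partial$ refers to $(\xi_r,D_r)$. Put
$$p_r=\chi(\partial)g_r,\qquad h_r=g_r-p_r .$$
We have $\|p_r\|_w\le\epsilon_r+\sqrt nQ\epsilon_r$. Lemma 2, summed over an orthonormal basis of the range of $F$, gives
$$\|\partial^jp_r\|_w\le P^jnQ\epsilon_r\qquad(j\ge0).\tag{16}$$

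If the stage is not final, we continue as follows. Put $q_r=(1-\chi(8\partial))p_r$. Let $\psi_j$ be the monic polynomial of degree $j$ that minimizes the norm of
$$q_{r,j}=\psi_j(\partial^2)q_r .$$
These are orthogonal polynomials. Up to and including the first $j$ with $q_{r,j}=0$, the functions $q_{r,j}$ are orthogonal and the zeros of $\psi_j$ lie in $[\frac1{256},1]$. Let $s=s_r$ be the least $j$ with $\|q_{r,j}\|\le Q^{j+2}\epsilon_r$, and define
$$g_{r+1}=\psi_s(\partial^2)\chi(8\partial)p_r=\psi_s(\partial^2)p_r-q_{r,s},$$
$$\epsilon_{r+1}=Q^{s+3}\epsilon_r,\qquad T_{r+1}=T_r+s+1,\qquad J_r=J_{r-1}\cap\big[\xi_r-\tfrac{D_r}{100},\xi_r+\tfrac{D_r}{100}\big].$$

We check (15). All multipliers used have modulus at most one on the spectrum of $p_r$. By (16),
$$\|g_{r+1}\|_w\le(2P^2)^snQ\epsilon_r+\sqrt nQ^{s+2}\epsilon_r\le\epsilon_{r+1}.$$
The mass of $\nu_r$ outside $[\xi_r-D_r,\xi_r+D_r]$ is at most $\|h_r\|^2\le\nu_r(\mathbb R)/4$, so $J_r$ carries at least $1/400$ of $\nu_r$. On $J_r$, the multiplier taking $g_r$ to $g_{r+1}$ has modulus at least $(\frac1{256}-10^{-4})^s\ge300^{-s}$. This gives the last inequality in (15).

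Each non-final stage thus produces the $s_r+1$ non-zero functions $h_r,q_{r,0},\dots,q_{r,s_r-1}$. Their frequencies belong to the spectrum of $g_r$ and have distance at least $D_r/16$ from $\xi_r$.

The spectrum of $g_{r+1}$ lies within $D_r/8$ of $\xi_r$, and $|\xi_{r+1}-\xi_r|\le D_r/100$. If stage $r+1$ is not final, then $h_{r+1}\ne0$ forces $D_{r+1}\le0.27D_r$. The spectrum of $g_{r+2}$ then lies within $0.05D_r$ of $\xi_r$. Hence functions produced at stages two or more apart have disjoint spectra.

*Step 3: the counter stays below $T$.* Suppose that it reaches $T$. Keep exactly $T$ of the functions produced, discarding any surplus $q_{r,j}$ from the last stage. Let $Y_r$ be the sum of the rank-one projections onto the functions kept from stage $r$.

For arbitrary shifts $u_r$, the operator $\sum_r(Y_r)_{u_r}$ has trace $T$ and norm at most $4$. Its Hilbert–Schmidt norm is therefore at most $2\sqrt T$. By (13) and the choice of $T$,
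$$\frac T2\le\sum_r\int w(\theta)\,w_{Y_r}(\theta+u_r)\le2T,\qquad\sum_r\int z(\theta)\,w_{Y_r}(\theta+u_r)\le5\eta T.\tag{17}$$
We contradict the first inequality, with all $u_r=0$. Put
$$S=S_r(\theta)=\{t:\ |t|\le n^2,\ w(\theta+t/D_r)\ge\tfrac14w(\theta)\},$$
and call $\theta$ *good* for stage $r$ if $S$ is thick.

If $\theta$ is not good, then $|[-\rho,\rho]\setminus S|>\gamma\rho/2$ for one of the $O(\log n)$ radii $\rho=\min(2^i,n^2)$, $i\ge0$. Since $n^2/D_r\le\tau$, (14) gives
$$w(\theta)\le12z(\theta)+\frac{24}{\gamma\rho}\int_{-\rho}^\rho z(\theta+t/D_r)\,dt .$$
By the last inequality in (17), these points contribute at most $C\gamma^{-1}\eta T\log n$ to $\sum_r\int w\,w_{Y_r}$. We choose $c_1$ so that this is at most $T/8$.

Let $\|\cdot\|_*$ be the norm of $L^2(w\,d\theta)$ over the points that are good for stage $r$. For $v\in V_B$ put $v^\theta(t)=e^{-i\xi_rt/D_r}v(\theta+t/D_r)$. The definition of $S$ and (6) give
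$$\big\|[g_r^\theta]_S\big\|_*\le C\epsilon_r,\qquad\big\|[p_r^\theta]_{\mathbb R}\big\|_*\le C\sqrt n .$$
Define $\beta_r=\big\|[h_r^\theta]_{\mathbb R}\big\|_*/\|h_r\|$. Then $\beta_r\le C\sqrt n$. Integrating the middle inequality in (17), with $u_r=t/D_r$, against $W(t)\,dt$ gives $\sum_r\beta_r^2\le CT$.

Now apply Lemma 3(b) to $p_r^\theta=g_r^\theta-h_r^\theta$. As $e^{-n}\le\epsilon_r$ and $\|h_r\|=Q\epsilon_r$, we obtain
$$\|M(p_r^\theta)\|_*\le C(1+\beta_r)\|h_r\| .$$
By Lemma 3(a), $|q_{r,j}(\theta)|\le C^{j+1}M(p_r^\theta)$. For $j<s_r$ it follows that
$$\|q_{r,j}\|_*\le C^{j+1}\sqrt n\,Q\epsilon_r\le\|q_{r,j}\|/n .$$

It remains to estimate $h_r(\theta)=g_r(\theta)-\int\check\chi(t)g_r^\theta(t)\,dt$. Split the integral at $S$, and write $g_r=p_r+h_r$ outside $S$. For good $\theta$, Lemma 3(b) gives
$$|h_r(\theta)|\le|g_r(\theta)|+C[g_r^\theta]_S+C\sqrt\gamma\,\big(M(p_r^\theta)+[h_r^\theta]_{\mathbb R}\big).$$
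Hence $\|h_r\|_*\le C\sqrt\gamma\,(1+\beta_r)\|h_r\|$.

The good points therefore contribute at most $C\gamma T+T/n^2\le T/8$. Altogether $\sum_r\int w\,w_{Y_r}\le T/4$, which contradicts (17).

*Step 4: the larger subspace.* The counter increases at every non-final stage, so we reach a final stage $r$ with $T_r<T$. There $\|p_r\|\ge\frac12300^{-T}$. Put $g'=p_r/\|p_r\|$. By (16),
$$\|\partial^jg'\|_w\le P^jn^{CT}\epsilon .$$

By (13), at most $4N$ orthonormal functions can have $\|\cdot\|_w^2<1/2$. Orthogonalize $g',\partial g',\partial^2g',\dots$. We find a monic polynomial $\psi(t)=\prod_{i\le j}(t-t_i)$, with $j\le5N$ and $t_i\in[-1,1]$, such that
$$\|\psi(\partial)g'\|\le2\|\psi(\partial)g'\|_w\le n^{CT}\epsilon .$$

For $|v|\le n^2$, Newton's interpolation formula reads
$$e^{ivt}=\sum_{l<j}a_l\prod_{i\le l}(t-t_i)+\omega(t)\psi(t),\qquad|a_l|\le n^{2l},\quad|\omega(t)|\le n^{2j}\quad(t\in\mathbb R).$$
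Since $g'_u=e^{i\xi_ru}e^{iuD_*\partial}g'$, this yields
$$\|g'_u\|_w\le n^{CT}\epsilon<1\qquad(|u|\le\tau).\tag{18}$$
The mean of $\|g'_u\|_w^2$ over the circle is $1$. Hence $\tau<\pi$, and so $\|F-F_\tau\|_{HS}^2=\eta k$.

Let $\vartheta_1,\dots,\vartheta_k$ be the principal angles between the ranges of $F$ and $F_\tau$. Then $2\sum\sin^2\vartheta_i=\eta k$, so at least $\eta k/4$ of them satisfy $\sin^2\vartheta_i\ge\eta/4$. The non-zero eigenvalues of $F+F_\tau$ are the non-zero numbers among $1\pm\cos\vartheta_i$. The spectral projection $F'$ of $F+F_\tau$ for $[\eta/8,2]$ therefore has rank at least $(1+\eta/4)k$. It satisfies $F'\le\frac8\eta(F+F_\tau)$. By (18) with $u=0$ and $u=-\tau$, the pair $(F',g')$ is the required cancellation. ∎

## VI. A Reverse Young Inequality

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $G$ be a torsion-free Abelian group, and let $A,B\subset G$ satisfy $\kappa=\kappa(A,B)<\infty$. Then for all $x\in\ell^2(A)$ and $y\in\ell^2(B)$,*
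$$e^{-C\sqrt\kappa\,\log^4(2+\kappa)}\|x\|_2\|y\|_2\le\|x*y\|_2\le(1+\sqrt\kappa)^{1/2}\|x\|_2\|y\|_2 .$$

*Proof.* If $\kappa=0$, all sums $a+b$ are distinct and equality holds. So let $\kappa\ge1$.

Suppose first that $A,B\subset\mathbb Z$ are finite. The upper bound is (6). For the lower bound put
$$m=\lceil\sqrt\kappa\log^3n\rceil,\qquad\zeta=\exp\big(-C_3\sqrt\kappa\log^4n\big).$$
For large $C_3$ we have $\zeta\le n^{-C_1m}$. Once $C_3$ is fixed, a large $n_0$ ensures $m<n$ and $\zeta^6\ge e^{-n}$.

Assume that unit vectors $f\in V_A$ and $g\in V_B$ satisfy $\|fg\|\le\zeta^{28}$. Theorem 1 gives an $(m,\zeta^6)$-cancellation. Apply Theorem 2 repeatedly while the rank is below $4\kappa$. The ranks satisfy $k_j\ge(1+\eta/4)^jm$, so the total loss in the exponent is
$$\sum_jL(k_j)\le5C_2\log^4n\sum_j\frac\kappa{k_j}\le\frac{C\kappa\log^4n}{\eta m}\le C\sqrt\kappa\log^4n .$$
This constant does not depend on $C_3$, so we may assume that the loss is at most $\log(1/\zeta)$. The parameter $\epsilon$ then stays in $[\zeta^6,\zeta^5]$, and Theorem 2 remains applicable. We arrive at a $(k,\zeta^5)$-cancellation with $k\ge4\kappa$, contrary to Lemma 1(c). Thus $\|fg\|>\zeta^{28}$. Since $\log n\le C\log(2+\kappa)$, this is the asserted bound.

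Next let $x$ and $y$ have finite supports in $G$, with union $E$. The group generated by $E$ is isomorphic to some $\mathbb Z^d$. It has a homomorphism to $\mathbb Z$ that is injective on the finite set $(E+E)\cup(E-E)$. This map preserves the three norms and the difference multiplicities of the supports, so the first case applies.

For general $x$ and $y$, take finite truncations. Their convolutions converge pointwise to $x*y$, and by the upper bound they converge in $\ell^2$. Both inequalities pass to the limit. ∎

**Corollary 1.** *Let $x,y$ be non-zero square-summable sequences on a torsion-free Abelian group, with supports $A$ and $B$. If $\|x*y\|_2\le e^{-L}\|x\|_2\|y\|_2$ with $L\ge2$, then some $d\neq0$ satisfies*
$$r_A(d)\,r_B(d)\ge c\,L^2/\log^8L .$$

*Proof.* This is clear if $\kappa>L^2$. Otherwise Theorem 3 gives $L\le C\sqrt\kappa\log^4(2+L^2)$. ∎

## VII. Cancellations for Progressions and Sidon Sets

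The factor $\sqrt\kappa$ is needed both when the two multiplicities in (1) are equal and when one of them is $1$. We call $A$ a *Sidon set* if $r_A(d)\le1$ for all $d\ne0$.

**Theorem 4.** *For every sufficiently large $\kappa$ there are finite sets $A,B\subset\mathbb Z$ with $\kappa(A,B)\le\kappa$, and non-zero $x\in\ell^2(A)$ and $y\in\ell^2(B)$, such that*
$$\|x*y\|_2\le e^{-c\sqrt\kappa}\|x\|_2\|y\|_2 .$$
*One may take $B$ to be an interval, and $A$ either equal to $B$ or a Sidon set.*

*Proof.* First let $f=(1+e^{i\theta})^m$ and $g=(1-e^{i\theta})^m$. Then $\kappa(A,B)=m^2$ and $\|f\|^2=\|g\|^2=\|fg\|^2=\binom{2m}m$. Hence
$$\|fg\|\le\sqrt{2m+1}\,2^{-m}\|f\|\|g\| .$$

Next let $A\subset[0,H]$ be a Sidon set with $m+1$ elements and $H=Cm^2$, as in [7]. Choose a unit $f\in V_A$ with a zero of order at least $m$ at the origin. Then $|f|\le\sqrt{m+1}$ everywhere, and by Taylor's formula
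$$|f(\theta)|\le\sqrt{m+1}\,\frac{(H|\theta|)^m}{m!}\le\sqrt{m+1}\,e^{-m}\qquad\text{for }|\theta|\le\theta_0=\frac m{e^2H}.$$
Put $l=\lceil e\pi/\theta_0\rceil\le Cm$ and $g=\big(\frac1l\sum_{0\le j<l}e^{ij\theta}\big)^m$. Then $|g|\le1$, and $|g|\le e^{-m}$ for $\theta_0\le|\theta|\le\pi$. Hence $\|fg\|\le\sqrt{m+1}\,e^{-m}$.

The spectrum $B$ of $g$ is an interval with at most $ml$ points, and $g(0)=1$. So $\|g\|\ge(ml)^{-1/2}$ and $\kappa(A,B)\le ml\le Cm^2$. In both examples it remains to take $m=\lfloor c\sqrt\kappa\rfloor$. ∎

Thus Theorem 3 and Corollary 1 are optimal apart from their logarithmic factors. We do not know whether these can be removed.

## Appendix

### A. The Cutoff Function

Ingham's construction [8] gives the following. If $\varepsilon(t)$ decreases to zero and $\int_1^\infty\varepsilon(t)\,dt/t<\infty$, then there is an even probability density supported in $[-\frac14,\frac14]$ whose Fourier transform is $O(e^{-|t|\varepsilon(|t|)})$.

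Take $\varepsilon(t)=48/\log^2(e^4+t)$, and let $\chi$ be the convolution of this density with the indicator function of $[-\frac34,\frac34]$. Then $|\check\chi|\le CW^{48}$. Since $\check\chi''$ is bounded, interpolation on unit intervals gives $|\check\chi'|\le CW^{24}$.

### B. Proof of Lemma 3

The weight satisfies $W(s+t)\ge W(s)W(t)$, $W(t)\ge e^{-|t|}$ and $W(t/8)\le W(t)^{1/8}$. On functions with frequencies in $[-1,1]$, the identity and differentiation are the multipliers $\chi(\lambda/2)$ and $i\lambda\chi(\lambda/2)$. These two and $\chi(8\lambda)$ have kernels of size $O(W^3)$. This proves (a), and also shows that
$$|\varphi(t)|\,W(t)^{1/2}\le C[\varphi]_{\mathbb R}.\tag{19}$$

The first claim of (b) follows by summing over dyadic ranges of $|t|$. For the second, let $M(\varphi)$ be attained at $t_0$. If $|t_0|\ge n^2/4$, then $W(t_0)^{1/2}\le e^{-n}$ and (19) suffices.

Otherwise put $\rho=2|t_0|+1$, and let $I$ be the interval of length $l=\max(1,2\gamma\rho)$ centred at $t_0$. Thickness gives $|I\cap S|\ge l/2$. So on a subset of $I$ of measure at least $l/4$ we have $|\varphi|\le2\Delta$, where $\Delta^2=\int_{I\cap S}|\varphi|^2$.

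By (a), $|\varphi^{(d)}|\le C^de^l|\varphi(t_0)|$ on $I$. Remez's inequality states that $\sup_I|q|\le(4|I|/|E|)^d\sup_E|q|$ for polynomials $q$ of degree at most $d$ and measurable $E\subset I$. Applied to the Taylor polynomial of $\varphi$ of degree $d-1$ at $t_0$, it gives
$$|\varphi(t_0)|\le16^d\Big(2\Delta+\frac{(Cl)^de^l}{d!}|\varphi(t_0)|\Big).$$
Taking $d$ to be a large constant multiple of $l$ yields $|\varphi(t_0)|\le e^{Cl}\Delta$. Hence
$$M(\varphi)\le e^{Cl}W(t_0)^{1/2}[\varphi]_S .$$
Finally, $l\le2+4\gamma|t_0|$ and $W(t_0)^{1/2}\le\exp\big(-|t_0|/(18\log^2n)\big)$. The factor in front of $[\varphi]_S$ is therefore bounded if $c_0$ is small. ∎
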